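# No Way to Tell: Undecidability of Anti-unification over Dependent Types and First-Order Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anti-unification (AU) over the simply-typed $\lambda$-calculus is nullary in general and unitary for top-maximal shallow generalizations. Its intended application to proofs requires dependent types, where keeping a generalization well-typed is a problem of its own. We show that this makes basic questions about AU undecidable. Over a fixed finite signature of $\lambda P$ (LF), with generalization variables ranging over objects, it is undecidable whether two closed terms have a least general generalization, and whether they have a minimal complete set of generalizations. Over a second fixed signature, in each dependently typed calculus of the $\lambda$-cube, it is undecidable whether two closed terms have a top-maximal shallow generalization (ignoring type annotations on abstractions). This variant is also neither unitary nor finitary. Finally, it is undecidable whether two normal natural deduction proofs of minimal first-order logic are instances of one proof, under substitution for function and predicate symbols.

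## 1 Introduction

*Anti-unification* asks for an expression of which several given expressions are instances, preferably a most specific one. It goes back to Plotkin [19] and Reynolds [20], and is used wherever a template has to be extracted from examples, as in library learning [3]; see [6] for a survey. The application that concerns us is *proof generalization*: given two similar proofs, find a single proof that specializes to both. Pfenning [18] studied it in the calculus of constructions, with generalizations restricted to higher-order patterns. With similar aims, Hasker and Reddy [12] computed complete sets of so-called relevant second-order generalizations.

Two results describe what happens beyond patterns in the simply-typed $\lambda$-calculus. Cerna and Kutsia [5], extending [2], obtained unitary variants by asking generalizations to be *top-maximal* (they keep the common top of the inputs) and *shallow* (generalization variables are not nested). Cerna and Buran [4] showed that with nesting the theory is nullary: $\lambda x,y.f(x)$ and $\lambda x,y.f(y)$ have no minimal complete set of generalizations. They suggested that work on proof generalization should therefore carry the shallow framework to richer type theories.

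Richer types bring a difficulty that simple types lack. Consider the equation
$$G(G(x,y),G(x,y))=G(x,y).$$
It holds by computation when $G$ is either projection, so both cases are proved by reflexivity. But a common generalization of the projections has $c\ge2$ occurrences of its parameters, and the two sides then have $c^2$ and $c$ occurrences of $x$ and $y$. Generalizing the data has invalidated the proof.

In this paper, we show that no algorithm can tell when this happens. There are three main consequences.

- In $\lambda P$, with generalization variables ranging over objects, it is undecidable whether two closed terms have a least general generalization. Every problem in our reduction has either one least general generalization or no minimal complete set (Theorem 3.16).
- In $\lambda P$ and the three calculi above it in the $\lambda$-cube, it is undecidable whether a top-maximal shallow generalization exists, and finite complete sets need not exist (Theorem 3.11). Shallowness is measured without the annotations on abstractions. So the framework of [5] does not extend to dependent types as it stands.
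- It is undecidable whether two first-order natural deduction proofs are instances of one proof, under substitution for function and predicate symbols (Theorem 3.7).

The method also sharpens the example of [4]: it is undecidable whether two simply-typed generalizations of $\lambda x,y.f(x)$ and $\lambda x,y.f(y)$ have a common refinement (Theorem 3.6).

The closest earlier undecidability results are those of Goldfarb for second-order unification [10], of Orevkov and of Krajíček and Pudlák for completing a proof skeleton [16, 14], and of Dowek for matching with dependent types [7]. There the input contains unknowns, and the question is whether any correct instance exists. Here two correct instances are given, and the question is whether something correct generalizes both. We adapt Goldfarb's equation for multiplication and, like Dowek, use typing to enforce equations. From [4] we take the use of a binary variable that is instantiated by the two projections, together with the pseudo-pattern construction. The new step is an encoding of arithmetic that works for *every* term generalizing the two projections, and whose computation disappears under each of them.

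## 2 Preliminaries

We consider the simply-typed calculus $\lambda_\to$ and the four *dependently typed calculi* of the $\lambda$-cube [1]. The smallest of the four is $\lambda P$ (LF [11]), and the largest is the calculus of constructions $\lambda C$. Conversion is $\beta\eta$-conversion and is written $=$.

We use the standard metatheory [1, 8, 9]. Typing is preserved by substitution and reduction, types are unique up to conversion, products are injective, and well-typed terms have unique $\eta$-long $\beta$-normal forms. Two terms are convertible iff they are convertible after deleting the type annotations on their abstractions. We omit these annotations. Unless otherwise stated, terms are in $\eta$-long $\beta$-normal form, and "occurs" refers to this annotation-free form.

We write $M(N_1,\dots,N_j)$ for iterated application, $\iota^j\to\iota$ for the type of $j$-ary operations on $\iota$, and $M^k$ for the $k$-fold iterate of a unary operation. The *projections* are $\mathsf p_i=\lambda w_1,w_2.w_i$.

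A *signature* $\Sigma$ is a context whose entries are called constants. *Free* (generalization) variables are declared in a further context $\Delta$, which accompanies each term. A term is *closed* if it is typed in $\Sigma$ alone. In $\lambda_\to$ and $\lambda P$, free variables stand for objects, as in [4, 11]. In the larger calculi they may also stand for types and type families.

A *substitution* $\theta$ assigns to each declaration $X:A$ of $\Delta$ a term $X\theta$ of type $A\theta$, which may contain new free variables. Substitutions avoid capture. Hence a bound variable that is absent from a term is absent from all its instances.

We write $g\le g'$ if $g\theta=g'$ for some $\theta$, and $g<g'$ if also $g'\not\le g$. For closed terms $s,t$ of the same type, $g$ is a *generalization* of $s\triangleq t$ if $g\tau_1=s$ and $g\tau_2=t$ for some substitutions $\tau_1,\tau_2$, called *witnesses*.

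A position is *common* to $s$ and $t$ if they have the same head at that position and at all positions above it. A generalization is *top-maximal* if it too has that head at every common position. It is *shallow* if no free variable occurs in an argument of a free variable. Annotations are ignored here because otherwise even the pattern $\lambda h.Z(\lambda p{:}P(X).h(p))$ would not be shallow.

A set $C$ of generalizations is *complete* if every generalization has an instance in $C$. It is a *minimal complete set* (mcsg) if moreover its elements are pairwise incomparable. A *least general generalization* (lgg) is a $g$ such that $\{g\}$ is complete. A *variant* admits only generalizations of a certain form. Following [6], it is called

- *unitary* if every problem has an mcsg with one element;
- *finitary* if every problem has a finite mcsg, but the variant is not unitary;
- *infinitary* if every problem has an mcsg, and some mcsg is infinite;
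- *nullary* if some problem has no mcsg.

Every element $g$ of an mcsg $C$ is maximal. Indeed, if $g\le g'$ for a generalization $g'$, then $g'\le g''$ for some $g''\in C$, and minimality gives $g''=g$.

## 3 Results

Fix a $\Sigma^0_1$-complete set $R$ of positive integers. By the Davis–Putnam–Robinson–Matiyasevich theorem [15], there is an integer polynomial $p$ such that $n\in R$ iff $p(n,\bar y)=0$ for some integers $\bar y$. Write each $y_i$ as a difference of two unknowns, move the negative monomials to the other side, add $1$ to both sides, and name all subexpressions. This gives a finite system $\mathcal D$, in unknowns $\xi_0,\dots,\xi_r$, of equations of the forms
$$\xi_i=1,\qquad \xi_i+\xi_j=\xi_l,\qquad \xi_i\cdot\xi_j=\xi_l .$$
For every $n\ge1$ it has the following properties.

- **(D1)** If $\mathcal D$ has a solution in nonnegative integers with $\xi_0=n$, then $n\in R$.
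- **(D2)** If $n\in R$, then $\mathcal D$ has infinitely many solutions in positive integers with $\xi_0=n$.

For (D2), note that both terms of a difference can be increased by the same amount. From now on $\mathcal D$ is fixed and $n\ge1$.

### 3.1 An Equation with Two Evident Solutions

We first work with *trees*, that is, finite first-order terms over an arbitrary alphabet. We reserve four leaves $m,x,y,z$, called *atoms*, and also write them as $\bar x=x_1,\dots,x_4$.

**Definition 3.1.** An *interpretation* $I$ assigns to each $j$-ary function unknown $F$ a tree $F^I(w_1,\dots,w_j)$, which may contain the parameters $w_i$ but no atoms. An expression $e$ built from unknowns and atoms then evaluates to a tree $e^I$. We say that $I$ *solves* $e=e'$ if $e^I=e'^I$.

**Observation 1.** Let $\iota$ be a type headed by a constant. A $\lambda$-term $M$ of type $\iota^j\to\iota$ determines a tree. Take the normal form of $M(\bar w)$, use de Bruijn indices for the variables bound inside it, and regard all other variables except $\bar w$ as symbols. A variable of type $\iota$ is never applied, so substituting a normal term for it leaves a term normal. Application of such $\lambda$-terms therefore agrees with replacement of leaves, and a tuple of them is an interpretation.

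Our unknowns are a binary $G$, unary $S,N,X_0,\dots,X_r$, and finitely many $4$-ary unknowns. We list them as $\bar F$, with $G$ first. Abbreviate
$$H(e)=G(e,e),\qquad B(e,e')=G(m,G(e,e')).$$
For unary $A,C,C'$, let $\mathrm{It}(A,C,C')$ be the following equation, with a new $4$-ary unknown $L$ each time:
$$L\big(m,x,y,\,B(G(C(x),C'(y)),z)\big)\;=\;B\big(G(x,y),\,L(m,A(x),H(y),z)\big).$$
It is meant to say that $C=A^k$ and $C'=H^k$ for the same $k$. Consider these equations:

1. $\mathrm{It}(S,N,X_0)$, and $\mathrm{It}(H,X_i,X_i)$ for $0\le i\le r$;
2. $X_i(x)=H(x)$ for each $\xi_i=1$ in $\mathcal D$;
3. $X_i(X_j(x))=X_l(x)$ for each $\xi_i+\xi_j=\xi_l$ in $\mathcal D$;
4. $\mathrm{It}(X_i,X_l,X_j)$ for each $\xi_i\cdot\xi_j=\xi_l$ in $\mathcal D$.

Enumerate them as $u_1=v_1,\dots,u_q=v_q$ and put
$$u=G(u_1,G(u_2,\dots G(u_{q-1},u_q)\dots)),\qquad v=G(v_1,G(v_2,\dots G(v_{q-1},v_q)\dots)).$$

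**Convention 1.** A *solution* is an interpretation solving $u=v$. An interpretation $I$ is *proper* if $G^I$ contains both its parameters. For a unary symbol $f$, the interpretations $J^n_1$ and $J^n_2$ both send $S$ to $f$ and $N$ to $f^n$. Every other unknown is sent to its first parameter by $J^n_1$ and to its last parameter by $J^n_2$.

Both $J^n_1$ and $J^n_2$ are solutions for every $n$. The two sides of an It-equation evaluate to $m$ under $J^n_1$ and to $z$ under $J^n_2$, and the sides of the other equations evaluate to $x$.

**Lemma 3.2.** *Let $\bar k$ be a positive solution of $\mathcal D$ with $k_0=n$, and let $Y$ be a binary symbol. There is a solution $I_{\bar k}$ over $\{Y,f\}$ in which $G$ is $Y$ and each $X_i$ is $H^{k_i}$, such that replacing $Y$ by $\mathsf p_1$ or $\mathsf p_2$ turns $I_{\bar k}$ into $J^n_1$ or $J^n_2$, respectively.*

*Proof.* Interpret $G$ and the $X_i$ as stated, $S$ as $f$, and $N$ as $f^n$. Equations (2) and (3) hold. In each $\mathrm{It}(A,C,C')$ we have $C=A^k$ and $C'=H^k$ for some $k\ge1$. Put $p_j=G(A^j(x),H^j(y))$ and
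$$L(m,x,y,z)=B(p_0,B(p_1,\dots B(p_{k-1},z)\dots)).$$
Both sides of the equation evaluate to $B(p_0,\dots B(p_k,z)\dots)$. Since $k\ge1$, the projection $\mathsf p_1$ turns $L$ into $m$, while $\mathsf p_2$ turns it into $z$. Both turn each $X_i$ into the identity. ∎

In the converse direction $G$ may be any tree containing both parameters, and another unknown might contain only part of a copy of it. The atom $m$ serves to exclude this for $L$.

A *frame* is a tree containing $z$. For frames $U,V$, let $U\cdot V$ be the result of replacing every $z$ in $U$ by $V$. Let $\ell(U)$ be the greatest depth of an occurrence of $z$ in $U$. The product is associative, $\ell(U\cdot V)=\ell(U)+\ell(V)$, and $\ell(U)=0$ only for $U=z$. Frames have the following familiar properties of words.

**Lemma 3.3.** *The product of frames is left and right cancellative. If $U\cdot V=U'\cdot V'$ and $\ell(V)\le\ell(V')$, then $V'=D\cdot V$ and $U=U'\cdot D$ for some frame $D$.*

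*Proof.* For left cancellation, read off $V$ at a position of $z$ in $U$. For right cancellation, note that every occurrence of $V$ in $U\cdot V$ shares a leaf $z$ with an inserted copy of $V$. The two are nested and have equal size, so they coincide. Thus $U$ is recovered by replacing all occurrences of $V$ by $z$.

In $U\cdot V=U'\cdot V'$, every $z$ lies in an inserted copy of $V$ and in an inserted copy of $V'$. These are nested, and the first lies within the second because $\ell(V)\le\ell(V')$. So every $z$ of $V'$ lies in an occurrence of $V$ within $V'$. Replacing these pairwise disjoint occurrences by $z$ gives $D$ with $V'=D\cdot V$. Right cancellation gives $U=U'\cdot D$. ∎

**Lemma 3.4.** *If a proper interpretation solves $\mathrm{It}(A,C,C')$, then under it $C=A^k$ and $C'=H^k$ for some $k\ge0$.*

*Proof.* We drop the superscript $I$. Since the interpretation is proper, $G$ is injective on pairs of trees. Let $\rho=\{x\mapsto A(x),\,y\mapsto H(y)\}$. For a tree $p$ containing neither $m$ nor $z$, define the frame
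$$[p]=B(p,z)=G(m,z)\cdot G(p,z).$$
With $d=\ell(G(m,z))\ge1$, we have $\ell([p])=2d$.

The tree $L=L(m,x,y,z)$ contains $z$. Otherwise the equation would read $L=B(G(x,y),L\rho)$, whose right side is larger than its left. It therefore suffices to prove the following claim and apply it to $p=G(x,y)$ and $p'=G(C(x),C'(y))$.

> If $L$ is a frame, $p$ and $p'$ contain neither $m$ nor $z$, and $L\cdot[p']=[p]\cdot L\rho$, then $p'=p\rho^k$ for some $k\ge0$.

We use induction on $\ell(L)=\ell(L\rho)$.

*Case $\ell(L)=0$.* Then $[p']=[p]$, so $p'=p$.

*Case $\ell(L)\ge2d$.* By Lemma 3.3, $L=[p]\cdot L'$ for some frame $L'$. Cancelling $[p]$ gives $L'\cdot[p']=[p\rho]\cdot L'\rho$, and the induction hypothesis applies.

*Case $0<\ell(L)<2d$.* We derive a contradiction. By Lemma 3.3 there is a frame $D$ with
$$[p]=L\cdot D,\qquad [p']=D\cdot L\rho,\qquad \ell(D)=2d-\ell(L)>0 .$$
For a frame $U$ containing $m$, let $\mu(U)$ be the least value of $\ell$ on the subtrees of $U$ that contain both $m$ and $z$. Then $1\le\mu(U)\le\ell(U)$ and $\mu(U\rho)=\mu(U)$.

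A subtree of $U\cdot V$ containing $z$ is either a subtree of $V$ or of the form $U'\cdot V$ for a subtree $U'$ of $U$. Hence, if $U\cdot V$ contains $m$,
$$\mu(U\cdot V)=\begin{cases}\mu(V)&\text{if $V$ contains $m$,}\\ \mu(U)+\ell(V)&\text{otherwise.}\end{cases}$$
In particular, $\mu([p])$ and $\mu([p'])$ both equal $\mu_0=\mu(G(m,z))+d$, which exceeds $d$. At least one of $L$ and $D$ contains $m$.

- If both do, then $\mu_0=\mu(D)\le\ell(D)$ and $\mu_0=\mu(L)\le\ell(L)$. Adding gives $\mu_0\le d$.
- If only $D$ does, then $\mu(D)=\mu_0=\mu(D)+\ell(L)$, so $\ell(L)=0$.
- If only $L$ does, then $\mu(L)+\ell(D)=\mu_0=\mu(L)$, so $\ell(D)=0$.

Each conclusion is false. ∎

**Lemma 3.5.** *Let $I$ be a solution consisting of $\lambda$-terms or of first-order terms.*

1. *If $I$ is proper, there are unique $k_0,\dots,k_r$ with $X_i^I=(H^I)^{k_i}$.*
2. *If $I$ is proper and $J^n_2$ is a substitution instance of $I$, then $n\in R$. It suffices that $S^I$ and $N^I$ have the simultaneous instances $f$ and $f^n$.*
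3. *If both $J^n_1$ and $J^n_2$ are substitution instances of $I$, then $I$ is proper, and so $n\in R$.*

*Proof.* If $I$ is proper, then $G^I$ is injective, so $I$ solves every $u_j=v_j$. Lemma 3.4 applied to $\mathrm{It}(H,X_i,X_i)$ gives the $k_i$. They are unique because $H^I$ has $c\ge2$ occurrences of its parameter, and its $k$-th iterate has $c^k$. This proves (1).

By this uniqueness and Lemma 3.4, the remaining equations imply that $\bar k$ solves $\mathcal D$ and that $N^I=(S^I)^{k_0}$. Instantiating the last equation gives $f^n=f^{k_0}$. So $k_0=n$, and (D1) proves (2).

For (3), $G^I$ has both $w_1$ and $w_2$ as instances, and substitutions do not introduce parameters. ∎

So the two unifiers $J^n_1$ and $J^n_2$ of $u=v$ have a common generalization that is again a unifier exactly when $n\in R$. The remaining subsections make AU enforce this equation.

### 3.2 Merging Generalizations over Simple Types

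Let $\alpha$ be a base type and $f:\alpha\to\alpha$. Give each $j$-ary unknown the type $\alpha^j\to\alpha$. Let $\mathsf{tup}$ be a constant with result type $\alpha$ that takes one argument for each unknown, followed by one of type $\alpha^4\to\alpha$.

**Theorem 3.6.** *In $\lambda_\to$, over any signature containing $f$ and $\mathsf{tup}$, it is undecidable whether two given generalizations of $\lambda x',y'.f(x')\triangleq\lambda x',y'.f(y')$ have a common instance that is also a generalization.*

*Proof.* Replace $S$ by $f$ and $N$ by $f^n$, and regard the other unknowns as free variables. For $e\in\{u,v\}$ let
$$g_e=\lambda x',y'.\,f\big(G(G(x',\mathsf{tup}(\bar F,\lambda\bar x.e)),y')\big).$$
Substituting the projections for $G$ shows that both terms are generalizations. If $n\in R$, then $I_{\bar k}$ from Lemma 3.2, with $Y$ a free variable, sends them to the same generalization.

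Conversely, let $g_u\theta_1=g_v\theta_2$ be a generalization. It contains $x'$ and $y'$, so each $K_i=G\theta_i$ contains both its parameters. With $x'$ in the role of $z$, the argument of $f$ factors as
$$K_1(x',y')\cdot K_1(x',a_1)=K_2(x',y')\cdot K_2(x',a_2),$$
where $a_1,a_2$ are the instances of the two $\mathsf{tup}$-subterms. On each side the two factors have equal $\ell$, so all four do. Lemma 3.3 gives $K_1=K_2$ and then $a_1=a_2$. Thus $\theta_1$ and $\theta_2$ agree on $\bar F$ and define a proper solution. By Lemma 3.5(2), $n\in R$. ∎

### 3.3 Generalization of First-Order Proofs

Formulas of minimal first-order logic are built from atomic formulas by $\to$ and $\forall$. We write natural deduction proofs as proof terms
$$\pi::=\mathsf h\mid\lambda\mathsf h{:}A.\pi\mid\pi\,\pi'\mid\lambda w.\pi\mid\pi\,t ,$$
standing for hypotheses and for the introduction and elimination rules of $\to$ and $\forall$. In this subsection the formulas of hypotheses are part of a proof. A proof is *closed* if it has no free hypotheses or individual variables, and *normal* if it has no $\beta$-redex.

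A *substitution* replaces function symbols by closed abstractions $\lambda\bar w.t$ and predicate symbols by closed abstractions $\lambda\bar w.A$. It sends proofs to proofs. A *common generalization* of two closed proofs is a closed proof, in any first-order language, of which both are instances.

**Theorem 3.7.** *Whether two closed normal proofs have a common generalization is $\Sigma^0_1$-complete. This holds already for inputs in the language with one unary function symbol $f$, one unary predicate $P$, and one propositional letter $Q$.*

*Proof.* The problem is in $\Sigma^0_1$, since proofs and substitutions can be enumerated.

*Construction.* For an interpretation $I$ by first-order terms, we define an expression $\mathcal P(I)$. It uses the hypotheses
$$\mathsf k:(\forall w.P(w)\to Q)\to Q,\qquad \mathsf b:\forall w.P(w)\to Q,\qquad \mathsf e:\forall w.P(w)\to P(w)\to Q,$$
a hypothesis $\mathsf c:Q\to\dots\to Q$, hypotheses $\mathsf h_i:P(x_i)$ for $1\le i\le4$, and for each $j$-ary unknown $F$ a hypothesis
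$$\mathsf l_F:\forall w_1\dots w_j.\,P(w_1)\to\dots\to P(w_j)\to P(F^I(\bar w)).$$
For an expression $e$, define a proof $\delta(e)$ of $P(e^I)$ by
$$\delta(x_i)=\mathsf h_i,\qquad \delta(F(e_1,\dots,e_j))=\mathsf l_F\,e_1^I\cdots e_j^I\,\delta(e_1)\cdots\delta(e_j).$$
Let $\pi_0$ be $\mathsf c$ applied to all of the following:

- (a) $\mathsf k\,\mathsf b$;
- (b) $\mathsf e\,x_1\,\mathsf h_1\,\mathsf h_1$;
- (c) $\mathsf b\;F^I(x_1,\dots,x_j)\;\delta(F(x_1,\dots,x_j))$, for each unknown $F$;
- (d) $\mathsf e\;u^I\,\delta(u)\,\delta(v)$.

Then $\mathcal P(I)$ is obtained from
$$\mathsf k(\lambda x_1\lambda\mathsf h_1.\,\mathsf k(\lambda x_2\lambda\mathsf h_2.\,\mathsf k(\lambda x_3\lambda\mathsf h_3.\,\mathsf k(\lambda x_4\lambda\mathsf h_4.\,\pi_0))))$$
by discharging the remaining hypotheses. If $I$ is a solution, this is a closed normal proof. We show that $\mathcal P(J^n_1)$ and $\mathcal P(J^n_2)$ have a common generalization iff $n\in R$. If $n\in R$, then $\mathcal P(I_{\bar k})$ is one, by Lemma 3.2.

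Conversely, let $\pi$ be a common generalization with witnesses $\tau_1,\tau_2$. It has the same tree of rules as the inputs, but all its formulas and terms may differ. We recover a solution from it.

*The hypotheses $\mathsf k$ and $\mathsf b$.* Because of how it is used, $\mathsf k$ has in $\pi$ a closed formula $(\forall w.A(w)\to A'(w))\to A''$. Here $A(w)\tau_1=P(w)$, so $A(w)$ is atomic and contains $w$. Each $\mathsf h_i$ has the formula $A(x_i)$. By (a), $\mathsf b$ has the formula $\forall w.A(w)\to A'(w)$.

*The hypothesis $\mathsf e$.* Its formula is $\forall w.A_1(w)\to A_2(w)\to A_3(w)$, where $A_1$ and $A_2$ are atomic and contain $w$. By (b), $A_1(t)=A(x_1)=A_2(t)$ for a term $t$ with $t\tau_1=x_1$. So $t$ contains $x_1$. Right cancellation, with $x_1$ in the role of $z$, gives $A_1=A_2$.

*The hypothesis $\mathsf l_F$.* Its formula is $\forall\bar w.C_1(\bar w)\to\dots\to C_j(\bar w)\to C(\bar w)$. Since $C_i\tau_1=P(w_i)$, the formula $C_i$ contains $w_i$. By (c), there are terms $\bar t$ and $t_F$ with
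$$C_i(\bar t)=A(x_i)\quad(1\le i\le j),\qquad C(\bar t)=A(t_F).$$
Each $t_i$ occurs in $A(x_i)$, so the variables of $\bar t$, and hence of $t_F$, are among $x_1,\dots,x_j$. Define $F^I(x_1,\dots,x_j)=t_F$. Comparing with (c) in the two inputs gives $I\tau_1=J^n_1$ and $I\tau_2=J^n_2$.

Now suppose that terms $\bar t'$ and $\bar a$ satisfy $C_i(\bar t')=A(a_i)$ for all $i$. The tuple $\bar t[\bar a/\bar x]$ satisfies the same equations. Since $C_i$ contains $w_i$, the two tuples are equal, and therefore $C(\bar t')=A(F^I(\bar a))$. By induction on $e$, every subproof of $\pi$ corresponding to a $\delta(e)$ proves $A(e^I)$.

Finally, (d) and $A_1=A_2$ give $A(u^I)=A(v^I)$. Hence $I$ is a solution, and $n\in R$ by Lemma 3.5(3). ∎

**Corollary 3.8.** *The size of a smallest common generalization of two proofs, when one exists, has no computable bound in terms of their sizes.*

*Proof.* Second-order matching is decidable [13], so a bound would decide the problem by exhaustive search. ∎

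The reduction depends on witnesses that discard arguments. Suppose instead that every parameter must occur in the image of each symbol, a restriction in the spirit of [12]. Delete the unary function symbols that both witnesses send to the identity. Each remaining node of a common generalization then leaves a node of its own in one of the inputs. The sizes of the generalization and the witnesses are thus bounded, and the problem is decidable.

### 3.4 Top-Maximal Shallow Generalization over Dependent Types

The solution $I_{\bar k}$ nests $Y$ deeply. To obtain a shallow generalization, we build $Y$ from *bound* variables inside the argument of one free variable. A dependent type then forces the solution to be proper.

The signature $\Sigma_{\mathrm{sh}}$ begins with
$$\kappa,o:*,\qquad a:\kappa,\qquad b:o,\qquad P:\kappa\to*.$$
Put $\iota=P(a)$, and give each $j$-ary unknown the type $\iota^j\to\iota$. Add
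$$\mathsf{ix}:\iota\to\kappa,\qquad f:\iota\to\iota,\qquad \mathsf{Eq}:o\to o\to*,\qquad \mathsf{refl}:\Pi w{:}o.\,\mathsf{Eq}(w,w).$$
Add also a constant $\mathsf{tup}$ with result type $o$ that takes one argument for each unknown, followed by one of type $\iota^4\to\iota$.

Let $\bar F'$ list the unknowns other than $G$, and let $\bar\nu$ list their types. For $K:\iota\to\kappa$ define
$$A_1(K)=\Pi x{:}\iota.\,\iota\to P(K(x)),\qquad A_2(K)=\Pi x{:}\iota.\,P(K(x))\to\iota,$$
$$\Theta(K)=A_1(K)\to A_2(K)\to\bar\nu\to o .$$
For $C_1:A_1(K)$ and $C_2:A_2(K)$, let $C_1\star C_2=\lambda x,z.\,C_2(x,C_1(x,z))$, of type $\iota^2\to\iota$. For $e\in\{u,v\}$ let
$$\chi_e=\lambda C_1,C_2,\bar F'.\;\mathsf{tup}(G,\bar F',\lambda\bar x.e)[C_1\star C_2/G].$$
This term has type $\Theta(K)$ and mentions $K$ only in annotations. The last constant of $\Sigma_{\mathrm{sh}}$ is
$$c:\Pi K{:}\iota\to\kappa.\;\Pi\Phi{:}\Theta(K)\to o.\;\mathsf{Eq}(\Phi(\chi_u),\Phi(\chi_v))\to o .$$
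Writing $J$ for $J^n_2$, our inputs are
$$s_n=c\big(\lambda x.a,\ \lambda h.h(\mathsf p_2,\mathsf p_2,\bar F'^{J}),\ \mathsf{refl}(\mathsf{tup}(\bar F^{J},\lambda\bar x.u^{J}))\big),$$
$$t=c\big(\lambda x.\mathsf{ix}(x),\ \lambda h.b,\ \mathsf{refl}(b)\big).$$
Both are closed $\lambda P$-terms of type $o$. For $s_n$, this holds because $A_1(\lambda x.a)=A_2(\lambda x.a)=\iota^2\to\iota$, $\mathsf p_2\star\mathsf p_2=\mathsf p_2$, and $u^J=v^J$.

The common top of the inputs is $c(\lambda x.\square,\lambda h.\square,\mathsf{refl}(\square))$. So a generalization is top-maximal iff it has the form $c(K,\lambda h.M,\mathsf{refl}(W))$.

A *call* is a subterm $h(\bar M)$ in which $h$ has all its arguments. It is *outermost* if it lies in no other call.

**Lemma 3.9.** *Let $M$ be a well-typed term, not necessarily normal, in which $h$ occurs only as the head of calls. Up to conversion, every outermost call of the normal form of $M$ is an instance of an outermost call of $M$. The substitution fixes $h$, but may replace variables bound above the call.*

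*Proof.* Consider a step that contracts $(\lambda w.M_1)M_2$. Each call of the result descends from a call before the step. Its arguments are unchanged, or reduced by one step, or subjected to $[M_2/w]$. A call is neither a redex nor the function part of one. So the descendants of a call lying inside another call still lie inside a call, and outermost calls descend from outermost calls. An $\eta$-expansion neither creates nor moves calls. The lemma follows by induction along a normalization. ∎

**Lemma 3.10.** *Let $g=c(K,\lambda h.M,\mathsf{refl}(W))$ be a generalization of $s_n\triangleq t$ in $\lambda C$. Then $M$ has an outermost call $h(\bar M)$ with the following property. If $\bar M[\chi_u/h]=(C_1,C_2,\bar E)$, then $I=(C_1\star C_2,\bar E)$ is a proper solution that has $J^n_2$ as an instance.*

*Proof.* Let $\tau_1,\tau_2$ be witnesses. The normal form of $M\tau_1$ is the call $h(\mathsf p_2,\mathsf p_2,\bar F'^J)$. The range of $\tau_1$ does not contain $h$, so by Lemma 3.9 this call is an instance of an outermost call $h(\bar M)$ of $M$. Now substitute $\chi_u$ for $h$ in the arguments and in the instantiating substitution. Since $\chi_u$ is closed apart from annotations, we obtain a substitution $\zeta$ with
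$$C_1\zeta=C_2\zeta=\mathsf p_2,\qquad \bar E\zeta=\bar F'^J .$$
Thus $I\zeta=J^n_2$.

*$I$ is a solution.* As $g$ is well-typed, $M[\chi_u/h]=W=M[\chi_v/h]$. These substitutions change $M$ only at and below its outermost calls. Comparing the results at the chosen call gives
$$\mathsf{tup}(\bar F^I,\lambda\bar x.u^I)=\mathsf{tup}(\bar F^{I'},\lambda\bar x.v^{I'}),$$
where $I'$ is defined like $I$ from $\bar M[\chi_v/h]$. Hence $I=I'$ and $u^I=v^I$.

*$I$ is proper.* Take fresh variables $x,x',z:\iota$ and $w:P(K(x))$. Since $C_1\zeta=C_2\zeta=\mathsf p_2$, the term $C_1(x,z)$ contains $z$, and $C_2(x,w)$ contains $w$. The variable $w$ is never applied, so $C_1(x,z)$ is a subterm of $G^I(x,z)$. It remains to show that $C_1(x,z)$ contains $x$.

If it did not, then $C_1(x,z)=C_1(x',z)$. Neither side has a product type. So their normal forms consist of the same variable or constant applied to convertible arguments, and their types are convertible. These types are $P(K(x))$ and $P(K(x'))$, whence $K(x)=K(x')$. Applying $\tau_2$ gives $\mathsf{ix}(x)=\mathsf{ix}(x')$, a contradiction. ∎

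**Theorem 3.11.** *The following hold in each of the four dependently typed calculi, over the fixed signature $\Sigma_{\mathrm{sh}}$.*

1. *If $n\notin R$, then $s_n\triangleq t$ has no top-maximal generalization.*
2. *If $n\in R$, then it has infinitely many top-maximal shallow generalizations (in the annotation-free sense of Section 2), no two of which have a common instance that is a generalization.*

*Hence the existence of a top-maximal generalization is undecidable, with or without shallowness, and top-maximal shallow AU is neither unitary nor finitary.*

*Proof.* Each calculus is contained in $\lambda C$, so (1) follows from Lemmas 3.10 and 3.5(2).

For (2), let $\bar k$ be one of the infinitely many solutions given by (D2). Take free variables
$$X:\iota\to\kappa,\qquad Z:(A_1(X)\to A_2(X)\to o)\to o .$$
Let $I^*$ be $I_{\bar k}$ with $Y$ replaced by $\gamma_1\star\gamma_2$, for bound variables $\gamma_i:A_i(X)$. Put
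$$g_{\bar k}=c\Big(\lambda x.X(x),\ \ \lambda h.Z\big(\lambda\gamma_1,\gamma_2.\,h(\gamma_1,\gamma_2,\bar F'^{I^*})\big),\ \ \mathsf{refl}\big(Z(\lambda\gamma_1,\gamma_2.\,\mathsf{tup}(\bar F^{I^*},\lambda\bar x.u^{I^*}))\big)\Big).$$
This term is well-typed in $\lambda P$ because $u^{I^*}=v^{I^*}$. It is top-maximal and shallow. By Lemma 3.2, it has the witnesses
$$\{X\mapsto\lambda x.a,\ Z\mapsto\lambda\varphi.\varphi(\mathsf p_2,\mathsf p_2)\},\qquad\{X\mapsto\lambda x.\mathsf{ix}(x),\ Z\mapsto\lambda\varphi.b\}.$$

Let $g$ be a generalization above some $g_{\bar k}$. It is top-maximal, so we may fix a call and a proper solution $I$ as in Lemma 3.10. Whenever $g_{\bar k}\le g$, Lemma 3.9 shows that this call is an instance of the only call of $g_{\bar k}$. Therefore $X_i^I=(H^I)^{k_i}$ for all $i$. By Lemma 3.5(1), this holds for just one $\bar k$. ∎

One might weaken top-maximality and ask only for the largest top that a well-typed generalization can retain. By Theorem 3.11, that top contains $\mathsf{refl}$ iff $n\in R$, so it cannot be computed either.

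### 3.5 Least General Generalizations over $\lambda P$

We now admit all generalizations in $\lambda P$. A generalization can then avoid our equation by hiding the relevant subterm under a free variable. We arrange that all generalizations which do so lie below a single one.

The signature $\Sigma_{\mathrm{lg}}$ has types $\iota$ and $o$ and constants $a:\iota$ and $f:\iota\to\iota$. Again each $j$-ary unknown has type $\iota^j\to\iota$. Put $\nu=\iota^4\to\iota$, and for $W:\nu$ and $e\in\{u,v\}$ let
$$\langle e,W\rangle=\lambda\bar x.\,G(G(W(\bar x),e),W(\bar x)).$$
The remaining constants are
$$T:\nu\to\nu\to*,\qquad c:\Pi W{:}\nu.\,T(W,W)\to o,$$
$$d:\Pi\bar F.\,\Pi W_1,W_2{:}\nu.\;T(\langle u,W_1\rangle,\langle v,W_2\rangle).$$
If $G$ is either projection, then $\langle e,W\rangle=W$. Hence, for $i=1,2$, the partial application $d^n_i=d(\bar F^{J^n_i})$ has type $\Pi W_1,W_2.\,T(W_1,W_2)$. With $\hat a=\lambda\bar x.a$, our inputs are
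$$s^n_i=c(\hat a,\,d^n_i(\hat a,\hat a))\qquad(i=1,2).$$
They have the generalization
$$g_0=c(\hat a,Z(\hat a,\hat a)),\qquad Z:\Pi W_1,W_2.\,T(W_1,W_2).$$

Every type over $\Sigma_{\mathrm{lg}}$ has the form $\Pi\bar b.A$, where the *target* $A$ is $\iota$, $o$, or $T(M_1,M_2)$. In particular every type is inhabited, using $a$, $s^1_1$, or $d^1_1(M_1,M_2)$. So we may take witnesses to be closed.

**Definition 3.12.** A generalization of $s^n_1\triangleq s^n_2$ is *exposed* if it has the form $c(W,d(\bar E,W_1,W_2))$.

**Lemma 3.13.** *Every generalization $g$ that is not exposed satisfies $g\le g_0$.*

*Proof.* Define $\theta$ along the context of $g$. Suppose that it is defined on the variables preceding $X:A$. Put
$$X\theta=\begin{cases}\lambda\bar b.\,a&\text{if }A\theta=\Pi\bar b.\,\iota,\\ \lambda\bar b.\,g_0&\text{if }A\theta=\Pi\bar b.\,o,\\ \lambda\bar b.\,Z(M_1,M_2)&\text{if }A\theta=\Pi\bar b.\,T(M_1,M_2).\end{cases}$$
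This substitution is well-typed. If the head of $g$ is a free variable, then $g\theta=g_0$.

Otherwise $g=c(\lambda\bar x.W',M)$, where the head of $M$ is a free variable. Since $W'$ has the instance $a$, its head is $a$ or a free variable, and so $W'\theta=a$. Moreover, $M\theta$ has the form $Z(M_1',M_2')$ and the type $T(\hat a,\hat a)$. Therefore $M_1'=M_2'=\hat a$, and again $g\theta=g_0$. ∎

**Lemma 3.14.** *An exposed generalization exists iff $n\in R$.*

*Proof.* If $n\in R$, take $I=I_{\bar k}$ with $Y$ a free variable. By Lemma 3.2, the term $c(\langle u,\hat a\rangle^I,d(\bar F^I,\hat a,\hat a))$ is well-typed, and substituting $\mathsf p_i$ for $Y$ turns it into $s^n_i$.

Conversely, in an exposed generalization $\bar E$ is an interpretation $I$ with instances $J^n_1$ and $J^n_2$. So $I$ is proper and $G^I$ is injective. Typing gives $\langle u,W_1\rangle^I=W=\langle v,W_2\rangle^I$, and hence $u^I=v^I$. By Lemma 3.5(3), $n\in R$. ∎

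The next proof follows the pseudo-pattern construction of [4], which replaces each variable $X$ by $\lambda\bar b.Y(X\tau_1(\bar b),X\tau_2(\bar b))$. With dependent types that term may be ill-typed. We repair it using an erasure of the kind familiar from program extraction [17].

**Lemma 3.15.** *For every exposed generalization $g$ there is a generalization $g'$ with $g<g'$.*

*Proof.* *Erasure.* Call a type *individual* if its target is $\iota$. This property is invariant under conversion and substitution. An individual type $A$ erases to a simple type $|A|$ as follows: $|\iota|=\iota$, and $|\Pi w{:}A.A'|$ is $|A|\to|A'|$ if $A$ is individual and $|A'|$ otherwise. Note that $|A\theta|=|A|$ for every $\theta$.

A term $M$ of individual type $A$ erases to a simply-typed term $|M|:|A|$, by deleting all arguments and all abstracted variables of non-individual type. A variable of non-individual type can occur only in deleted parts. By induction on $M$, we have $|M\theta|=|M|\,|\theta|$, where $|\theta|$ sends each variable $X$ of individual type to $|X\theta|$. Each $\beta$- or $\eta$-step erases to such a step or to no step, so erasure preserves conversion.

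*Lifting.* Let $\Gamma$ be a context extending $\Sigma_{\mathrm{lg}}$, and let $A$ be an individual type in $\Gamma$. We claim that every normal simply-typed term $M_0:|A|$ over the erased individual declarations of $\Gamma$ is the erasure of a term of type $A$.

Use induction on $M_0$. Abstract all the variables required by $A$, keep the head of $M_0$, and supply its arguments from left to right. At an individual argument type, apply the induction hypothesis to the corresponding argument in $M_0$. At any other type, use an arbitrary inhabitant. The application has type $\iota$ whichever choices are made.

*The pseudo-pattern.* Let $\tau_1,\tau_2$ be closed witnesses for $g=c(W,d(\bar E,W_1,W_2))$, and let $Y:\iota^2\to\iota$ be fresh. Define $\theta$ along the context of $g$, with $Y$ as the only free variable in its range. For $X:A$ with $A$ not individual, let $X\theta$ be any inhabitant of $A\theta$. For $A$ individual, use lifting to choose $X\theta:A\theta$ with
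$$|X\theta|=\lambda\bar b.\,Y\big(|X\tau_1|(\bar b),\,|X\tau_2|(\bar b)\big).$$
Let $\sigma_i=\{Y\mapsto\mathsf p_i\}$. Then $|\theta\sigma_i|=|\tau_i|$.

For each $M$ among $W,\bar E,W_1,W_2$, it follows that $|M\theta\sigma_i|=|M\tau_i|$. Both $M\theta\sigma_i$ and $M\tau_i$ are closed terms of a type $\iota^j\to\iota$. Such terms are built from $a$, $f$, and their parameters, so they equal their own erasures. Hence $g\theta\sigma_i=g\tau_i=s^n_i$, and $g\theta$ is a generalization.

*Strictness.* Put $Y_1=Y$ and $Y_{j+1}=\lambda w_1,w_2.\,Y(Y_j(w_1,w_2),Y_j(w_1,w_2))$. As $Y_j\sigma_i=\mathsf p_i$, each $g_j=g\theta\{Y\mapsto Y_j\}$ with $j\ge1$ is a generalization, and $g\le g_j$.

Let $\lambda w_1,w_2.K$ be the entry of $\bar E$ that interprets $G$. Then $K$ contains $w_1$ and $w_2$. The term $K\theta$ is built from $Y,a,f,w_1,w_2$ and has both $w_1$ and $w_2$ as instances, so its head is $Y$. The corresponding subterm of $g_j$ therefore has the form $Y_j(M_1,M_2)$ and is built from the same symbols.

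Suppose $g_j\rho=g$, so that $Y_j(M_1,M_2)\rho=K$. If $Y\rho$ were a projection, then $K$ would have a single leaf, which is false. So every occurrence of a parameter in the body of $Y\rho$ has depth at least $1$. By induction on $j$, every occurrence of $w_1$ in $Y_j(M_1,M_2)\rho$ then has depth at least $j$. This is impossible when $j$ exceeds the height of $K$. For such $j$ we have $g<g_j$. ∎

**Theorem 3.16.** *Consider AU in $\lambda P$ over the fixed signature $\Sigma_{\mathrm{lg}}$, with free variables ranging over objects. If $n\notin R$, then $g_0$ is an lgg of $s^n_1\triangleq s^n_2$. If $n\in R$, then this problem has no mcsg. Hence the existence of an lgg and the existence of an mcsg are both $\Pi^0_1$-hard, and so are not even semi-decidable.*

*Proof.* If $n\notin R$, no generalization is exposed, by Lemma 3.14. By Lemma 3.13, $\{g_0\}$ is complete.

If $n\in R$, there is an exposed generalization. An mcsg would contain an instance $g$ of it, which is again exposed. By Lemma 3.15, $g$ is not maximal, whereas every element of an mcsg is. ∎

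## 4 Conclusion

Requiring a generalization to remain a correct proof leads to undecidability, even though both of its instances are given. This happens for first-order natural deduction, for top-maximal shallow AU in all dependently typed calculi of the cube, and for the existence of lggs in $\lambda P$. A terminating procedure for proof generalization must therefore give up completeness or impose further restrictions, such as patterns [18] or, for first-order proofs, witnesses that discard no arguments.

Some questions remain. The proof of Theorem 3.16 uses the absence of polymorphism, and we do not claim that theorem for $\lambda C$. Theorem 3.11 leaves open whether top-maximal shallow AU with dependent types is infinitary or nullary. Its proof relies on functions bound inside the arguments of a free variable, so restricting these is a natural place to look for a decidable extension of patterns.
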